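# Optimal Kernels for Mixture Proportion Estimation and the Necessity of Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixture proportion estimation (MPE), one observes samples from a mixture and from one of its components, and must recover the weight of that component. Ramaswamy, Scott and Tewari (2016) threshold a distance between kernel mean embeddings. Their analysis gives error $O((\beta+n^{-1/2})/\alpha)$ when the kernel separates the components with margin $\alpha$ and tolerance $\beta$. We prove a converse that covers every kernel and every threshold. When the anchor set can lie in many mutually distant regions, their bound, optimized over the kernel, is essentially the best error the method can achieve. We then compute this error on a high-dimensional sphere, where the anchor is a cap of radius $r$ and the unobserved component avoids the concentric cap of radius $R$. For value thresholding it is
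$$\Theta\big((\log n/n)^{\theta}\big),\qquad \theta=\frac1\pi\arccos\frac{\tan^2(r/2)}{\tan^2(R/2)}<\frac12,$$
and for gradient thresholding it is the same up to a factor $\sqrt{\log n}$. One explicit kernel attains this rate for all $r$ and $R$. The minimax rate on the same class is $n^{-1/2}$, so every kernel chosen in advance loses a power of $n$.

## 1. Introduction

MPE asks for the weight $\kappa^*$ in a mixture $F=(1-\kappa^*)G+\kappa^*H$, when $F$ and $H$ can be sampled but $G$ cannot. Methods for learning from positive and unlabelled data, or from noisy labels, need this weight as an input. It is identifiable if there is an anchor set, that is, a set charged by $H$ and avoided by $G$. If the anchor belongs to a known VC class, a search over the class estimates $\kappa^*$ at essentially the rate $n^{-1/2}$ (Blanchard et al., 2010; Scott, 2015).

Ramaswamy et al. (2016), henceforth RST, replace this search by a few convex quadratic programs. Their guarantees rest on a separability condition with margin $\alpha$ and tolerance $\beta$, and give the rate $n^{-1/2}$ when $\beta=0$. For an anchor set and a universal kernel, they show that $\beta/\alpha$ can be made arbitrarily small, which gives consistency without a rate.

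It is natural to hope that a better kernel, a better threshold or a finer analysis would restore the rate. A lower bound on the separability parameters would not by itself exclude this, because separability is only known to be sufficient. In particular, a threshold far below $n^{-1/2}$ lets the estimator use functions of very large RKHS norm, about which the analysis says nothing.

Our main contribution is a lower bound on the estimators themselves, valid for all kernels and thresholds. It shows that separability is necessary for uniform guarantees over any anchor family with enough mutually distant parts (Theorem 8 and Corollary 9). We then determine the best possible separability for spherical caps, up to constant factors, and obtain the rate in the abstract (Theorem 13). Every exponent in $(0,1/2)$ occurs, although the anchor carries half the mass of $H$ and lies at a fixed distance from the support of $G$. To our knowledge, these are the first lower bounds beyond $n^{-1/2}$ for these estimators that hold for all kernels.

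Section 2 fixes notation, and Section 3 defines the separability modulus of an anchor family. Section 4 gives the converse, and Section 5 the rates on the sphere. Section 6 shows that a kernel learned from data recovers the rate $n^{-1/2}$. Section 7 discusses earlier work, and Section 8 concludes. Complete proofs are in the supplementary material.

## 2. Problem Setup and Notations

Let $\mathcal X$ be a compact metric space and let $\lambda^*=1/(1-\kappa^*)$. We observe $n$ i.i.d. points from $F$ and, independently, $n$ from $H$. Their empirical distributions are $\hat F$ and $\hat H$. For a scalar or vector function $f$ and a signed measure $\xi$, we write $f(\xi)=\int f\,d\xi$.

A *kernel* is a measurable positive semi-definite function $k$ with separable RKHS $\mathcal H$ and $k(x,x)\le1$. Since thresholds will be arbitrary, this normalization loses nothing among bounded kernels. Let $\phi(x)=k(x,\cdot)$ and $\tilde\phi(x)=(\phi(x),1)\in\mathcal H\oplus\mathbb R$. RST define
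$$\hat d(\lambda)=\min_v\|\phi(u_\lambda-v)\|,\qquad u_\lambda=\lambda\hat F+(1-\lambda)\hat H,$$
where $v$ ranges over distributions on the pooled sample. The function $\hat d$ is convex and non-decreasing on $[0,\infty)$, and vanishes on $[0,1]$ (RST, Propositions 1 and 2). For $\tau,\nu>0$, their *value* and *gradient thresholding estimators* are
$$\hat\lambda^V_\tau=\inf\{\lambda:\hat d(\lambda)\ge\tau\},\qquad \hat\lambda^G_\nu=\inf\{\lambda:\sup\partial\hat d(\lambda)\ge\nu\}.$$
Their *separability condition* holds for $k,G,H$ with margin $\alpha>0$ and tolerance $\beta$ if some *witness* $h\in\mathcal H$ with $\|h\|\le1$ satisfies
$$h(G)\le\inf h+\beta\le h(H)-\alpha .$$

**Definition 1.** An *anchor family* $\mathcal A$ is a collection of pairs $(A,B)$ of disjoint, nonempty, closed subsets of $\mathcal X$. An *instance* of $\mathcal A$ is a triple $(G,H,\kappa^*)$ with $\kappa^*\in[0,1/2]$, such that $H(A)\ge1/2$ and $G(B)=1$ for some $(A,B)\in\mathcal A$.

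Every instance satisfies the anchor set condition of RST with margin $1/2$, and has $\lambda^*\in[1,2]$.

The *error* of an estimator $\hat\lambda$ on $\mathcal A$ is the infimum of all $t$ such that $\Pr(|\hat\lambda-\lambda^*|>t)\le1/4$ on every instance, capped at $1$. Let $\mathcal E^V_n(\mathcal A)$ and $\mathcal E^G_n(\mathcal A)$ be the infima of the errors of the two estimators over all kernels and thresholds. The kernel and threshold may depend on $n$ and $\mathcal A$. As in the theorems of RST, they do not depend on the sample.

The letters $c,C$ denote positive constants that may change between occurrences, and $n$ is assumed to exceed a constant. In Sections 3 and 4 and their proofs, these constants are absolute. In Sections 5 and 6 and their proofs, they depend only on $r$ and $R$.

## 3. The Separability Modulus

The following quantity is the best guarantee that separability can provide.

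**Definition 2.** Let $Y\subseteq\mathcal X$ be closed. A pair of distributions $(G,H)$ on $Y$ is *pure* if $G(B)=H(A)=1$ for some $(A,B)\in\mathcal A$. The *separability modulus* is
$$\rho_n(\mathcal A,Y)=\min\Big\{1,\ \inf_k\ \sup_{(G,H)\text{ pure}}\ \inf_{(\alpha,\beta)}\frac{\beta+n^{-1/2}}{\alpha}\Big\}.$$
Here $k$ ranges over kernels on $Y$, and $(\alpha,\beta)$ over the parameters with which $k,G,H$ are separable on $Y$. We write $\rho_n(\mathcal A)$ when $Y=\mathcal X$.

The next statement is the analysis of RST, arranged so that one threshold serves all instances.

**Proposition 3.** *Suppose $k$ separates every pure pair on $\mathcal X$ with $\beta+n^{-1/2}\le\rho\alpha$. Then, with $\tau=50/\sqrt n$ and $\nu=1/(16\rho\sqrt n)$, both estimators have error at most $800\rho$. In particular, $\mathcal E_n^V(\mathcal A)$ and $\mathcal E_n^G(\mathcal A)$ are at most $800\rho_n(\mathcal A)$.*

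## 4. Necessity of the Separability Condition

The converse applies when the anchor can lie in any of several regions that are far from one another.

**Definition 4.** Nonempty closed sets $Y_1,\dots,Y_N$, with subfamilies $\mathcal A_1,\dots,\mathcal A_N\subseteq\mathcal A$, are *isolated blocks* if the following hold for each $l$:

- every point of $Y_l$ lies in $A$ for some $(A,B)\in\mathcal A_l$;
- for every $(A,B)\in\mathcal A_l$, the set $B$ contains all $Y_i$ with $i\ne l$.

The *modulus* of block $l$ is $\rho_n(\mathcal A_l,Y_l)$.

Isolated blocks are pairwise disjoint. At any scale $s$, a kernel either treats points of many blocks as independent, or approximates one whole block by points of the others.

**Lemma 5.** *Let $k$ be a kernel, let $s>0$, and let $Y_1,\dots,Y_N$ be nonempty subsets of $\mathcal X$. There are points $z_l\in Y_l$ for which at least one of the following holds.*

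*(a) There is a set $I$ of $\lfloor N/8\rfloor$ indices such that $\|\sum_{i\in I}\xi_i\tilde\phi(z_i)\|\ge s\|\xi\|_2/3$ for all $\xi\in\mathbb R^I$.*

*(b) For some $l$ there are measurable maps $g:Y_l\to\mathbb R^{N-1}$ and $e:Y_l\to\mathcal H\oplus\mathbb R$ such that, for all $x\in Y_l$,*
$$\tilde\phi(x)=\sum_{i\ne l}g_i(x)\tilde\phi(z_i)+s\,e(x),\qquad \|g(x)\|_2^2+\|e(x)\|^2\le3 .$$

In case (a), sampling noise makes $\hat d$ rise before $\lambda^*$. In case (b), a failure of separability keeps $\hat d$ low after $\lambda^*$. The next two lemmas concern $N=8(M+2)$ isolated blocks, where $M_0\le M\le c_0n/\log n$. Here $M_0$ and $c_0,c_1\in(0,1)$ are suitable absolute constants.

**Lemma 6.** *In case (a), let $\lambda_0=2-c_1\sqrt{M/n}$. There is an instance with $\lambda^*=2$ on which, with probability at least $1/2$,*
$$\hat d(\lambda_0)\ge\frac{c_1s}{\sqrt n},\qquad \inf\partial\hat d(\lambda_0)\ge\frac{c_1s}{\sqrt{M\log n}} .$$

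**Lemma 7.** *In case (b), suppose block $l$ has modulus at least $\rho>0$. There is an instance with $\lambda^*=1$ on which, with probability at least $1/2$,*
$$\hat d(1+t)\le\frac{88\,s\,t}{\rho\sqrt n}\qquad\text{for all }t\in[0,\rho/16].$$

**Theorem 8.** *Suppose $\mathcal A$ has $n$ isolated blocks, each of modulus at least $\rho>0$. Then*
$$\mathcal E_n^V(\mathcal A)\ge c\min\Big\{\rho,\frac1{\sqrt{\log n}}\Big\},\qquad \mathcal E_n^G(\mathcal A)\ge\frac{c\rho}{\sqrt{\log n}} .$$

*Proof (Sketch).* Given the kernel and the threshold, choose $s$ so that the relevant bound in Lemma 6 equals the threshold. In case (a) the estimate is too small on one instance. In case (b) it is too large on another. ∎

Repeating an anchor family costs the analysis of RST only a constant factor, so the two bounds meet. Let $\mathcal A^{(n)}$ be the family on $\mathcal X\times\{1,\dots,n\}$ consisting of the pairs
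$$\big(A\times\{l\},\ (B\times\{l\})\cup(\mathcal X\times\{i:i\ne l\})\big),\qquad (A,B)\in\mathcal A,\ 1\le l\le n .$$

**Corollary 9.** *Let $\mathcal A$ be any anchor family whose sets $A$ cover $\mathcal X$, and let $\rho=\rho_n(\mathcal A)$. Then $\mathcal E^V_n(\mathcal A^{(n)})$ and $\mathcal E^G_n(\mathcal A^{(n)})$ lie between $c\rho/\sqrt{\log n}$ and $C\rho$. If $\rho\le1/\sqrt{\log n}$, then $\mathcal E^V_n(\mathcal A^{(n)})=\Theta(\rho)$.*

## 5. Best Convergence Rates of Value and Gradient Thresholding

A high-dimensional sphere contains isolated blocks without any repetition. Let $\mathcal X$ be the unit sphere of $\mathbb R^p$. Fix angles $0<r<R<\pi/2$, and put $a=\cos R$ and $b=\cos r$. The *cap family* $\mathcal A_{r,R}$ consists of the pairs
$$A_w=\{x:\langle x,w\rangle\ge b\},\qquad B_w=\{x:\langle x,w\rangle\le a\},\qquad w\in\mathcal X .$$
Let $\omega(t)=(1-t)/(1+t)$, so that $\omega(\cos r)=\tan^2(r/2)$, and define
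$$\theta=\theta(a,b)=\frac1\pi\arccos\frac{\omega(b)}{\omega(a)}\in\Big(0,\frac12\Big).$$
Let $L$ solve $Le^{\pi L}=n$. Then $L=\Theta(\log n)$ and $e^{-\pi\theta L}=\Theta((\log n/n)^\theta)$.

**Lemma 10.** *In every dimension, the function*
$$k_n(x,y)=\frac1{1+\sqrt{\log n}\,\|x-y\|}$$
*is a kernel, and it separates every pure pair of $\mathcal A_{r,R}$ with $(\beta+n^{-1/2})/\alpha\le C(\log n/n)^\theta$.*

The lower bound comes from a formula that extrapolates all monomials at once.

**Lemma 11.** *There is a real signed measure $\mu$ on $[-1,a]$ such that*
$$\|\mu\|_{TV}\le Ce^{\pi\theta L},\qquad \sup_{j=0,1,2,\dots}\Big|b^j-\int t^j\,d\mu(t)\Big|\le\frac{Ce^{\pi\theta L}}{\sqrt n}.$$
*The constant is uniform for $(a,b)$ in compact subsets of $\{0<a<b<1\}$.*

**Lemma 12.** *If $p\ge C\log n$, then $\mathcal A_{r,R}$ has $n$ isolated blocks, each of modulus at least*
$$\rho_{n,p}=c\Big(\frac{\log n}n\Big)^{\theta}\exp\Big(-C\sqrt{\frac{\log^3n}{p}}\Big).$$

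**Theorem 13.** *In every dimension, both estimators attain error at most $C(\log n/n)^\theta$ on $\mathcal A_{r,R}$ with the kernel $k_n$. If $p\ge C\log n$, then*
$$\mathcal E_n^V(\mathcal A_{r,R})\ge c\rho_{n,p},\qquad \mathcal E_n^G(\mathcal A_{r,R})\ge c\rho_{n,p}/\sqrt{\log n}.$$
*In particular, both quantities equal $n^{-\theta+o(1)}$ when $p/\log n\to\infty$. When $p\ge\log^3n$,*
$$\mathcal E_n^V(\mathcal A_{r,R})=\Theta\big((\log n/n)^\theta\big).$$

*Proof.* Combine Proposition 3 with Lemma 10, and Theorem 8 with Lemma 12. For large $n$ we have $\rho_{n,p}\le1/\sqrt{\log n}$. ∎

For example, with $R=60^\circ$ the exponent is about $0.33$ at $r=45^\circ$ and $0.20$ at $r=55^\circ$. For small caps it is close to $\arccos(r^2/R^2)/\pi$. Value thresholding with $k_n$ and $\tau=50/\sqrt n$ attains the best rate without knowing $r$, $R$ or $p$.

**Remark.** The dimension must be at least of order $\log n$ for a polynomial loss. Take a $\frac{b-a}4$-net $\mathcal N$ of the sphere with $|\mathcal N|\le C^p$, and use the features
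$$|\mathcal N|^{-1/2}\,\mathbf 1\{\langle x,w\rangle\ge(a+b)/2\},\qquad w\in\mathcal N.$$
They separate every pure pair with $\beta=0$ and $\alpha\ge C^{-p/2}$. Hence the error is $n^{-1/2+o(1)}$ when $p=o(\log n)$. Conversely, compare Theorem 13 with Proposition 3 when $\log n$ is a small multiple of $p$. This shows that a kernel separating all pure pairs with $\beta=0$ has worst-case margin $e^{-\Omega(p)}$.

## 6. Thresholding with a Learned Kernel

The loss in Theorem 13 is caused by fixing the kernel in advance. Let $\chi_w(x)$ be $(\langle x,w\rangle-a)/(b-a)$, clipped to $[0,1]$. On half of each sample, find $\hat w$ minimizing $\chi_w(\hat F)/\chi_w(\hat H)$ subject to $\chi_w(\hat H)\ge1/4$, taking any $\hat w$ if no $w$ is feasible. This is the ratio criterion of Blanchard et al. (2010), with ramps in place of sets. On the other half, run value thresholding with the kernel $\chi_{\hat w}(x)\chi_{\hat w}(y)$.

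**Proposition 14.** *With $\tau=C/\sqrt n$, this estimator has error $O(n^{-1/2})$ on $\mathcal A_{r,R}$, uniformly in $p$. No estimator has error $o(n^{-1/2})$.*

The first step is a nonconvex search, and we make no claim about its running time.

## 7. Other Bounds for Mixture Proportion Estimation and Kernel Methods

Blanchard et al. (2010) show that convergence can be arbitrarily slow under irreducibility alone, and Scott (2015) obtains a near-parametric rate under an anchor set condition. The obstruction in Theorem 13 is of a different kind, since it occurs on a class with a dimension-free parametric rate.

Garg et al. (2021) observe that classical MPE methods degrade in high dimension, and estimate the proportion from the scores of a trained classifier. Theorem 13 and Proposition 14 give a setting where learning the representation first provably gains a power of $n$ over every fixed kernel.

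Inouzhe (2026) studies a two-sided relative of MPE through a kernel distance between trimmed distributions. That work obtains rates for particular kernels under a margin condition analogous to separability. The slower of those rates are stated without matching lower bounds.

Daniely et al. (2014) is the closest work in method. They prove lower bounds against all kernels for agnostic learning of halfspaces with a margin. They also use an alternative between shattering and low-dimensional approximation, and they reduce to one variable by averaging over symmetries. Their version of the alternative loses polynomial factors in the sample size, which would erase the exponent here. Lemma 5 uses isolated blocks, determinant maximization and the restricted invertibility theorem of Spielman and Srivastava (2012) to lose only constants.

Brown and Grabovsky (2024) find the exponent $\frac2\pi\arcsin(1/x_0)$ for extrapolating completely monotone functions. It equals $1-2\theta$ at $x_0=\omega(a)/\omega(b)$, and reflects the same conformal geometry. Polyanskiy et al. (2017) use complex analysis for a related extremal problem on power series with summable coefficients.

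The bound on RKHS norms by Taylor coefficients in Lemma 10 follows Shalev-Shwartz et al. (2011). The use of the noise operator on the cube in Lemma 12 is similar to that of O'Donnell et al. (2014) for locality-sensitive hashing.

## 8. Conclusion

For anchor families with enough isolated blocks, the separability condition describes what the estimators of RST can achieve. On a high-dimensional sphere it yields an explicit optimal kernel and an explicit exponent below $1/2$. The lower bounds are worst-case statements, and the hard instance depends on $n$, the kernel and the threshold. They do not cover the data-dependent tuning in the KM1 and KM2 implementations of RST. We do not know whether the block hypothesis in Theorem 8, or the factor $\sqrt{\log n}$ for gradient thresholding, can be removed.

# Supplementary Material

## A. Proof of Proposition 3

We use Lemmas 5–7 and Theorem 10 of RST with $\delta=1/16$ and $\lambda^*\le2$. They state that if $k,G,H$ are separable with margin $\alpha'$ and tolerance $\beta$, then with probability at least $3/4$,
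$$\hat d(\lambda^*)\le\frac{25}{\sqrt n},\qquad \hat d(\lambda^*+t)\ge\frac{\alpha't}2-\beta-\frac{25}{\sqrt n}\quad(0<t\le1).\tag{1}$$

Put $t=800\rho$. Since errors are capped at $1$, we may assume $t\le1$. Given an instance, let $H_1=H(\cdot\mid A)$, so that $H\ge H_1/2$. Take a witness $h$ for the pure pair $(G,H_1)$ with $\beta+n^{-1/2}\le\rho\alpha$. As $\beta\le\alpha/2$,
$$h(H)-\inf h\ge(\alpha+\beta)/2\ge\beta+\alpha/4 .$$
So (1) applies with $\alpha'=\alpha/4$, and gives
$$\hat d(\lambda^*+t)\ge100\rho\alpha-25\rho\alpha\ge75/\sqrt n.$$
Hence $\hat\lambda^V_\tau\in[\lambda^*,\lambda^*+t]$.

By convexity, the subgradients at $\lambda^*+t$ are at least $50/(t\sqrt n)=\nu$. Those at any $\lambda\le\lambda^*-t$ are at most $25/(t\sqrt n)<\nu$. Hence $|\hat\lambda^G_\nu-\lambda^*|\le t$. ∎

## B. Proof of Lemma 5

We use the following form of restricted invertibility. It is the main theorem of Spielman and Srivastava (2012), applied to $W^{1/2}$ and the standard basis with $\epsilon=1/2$.

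> A nonzero positive semi-definite $N\times N$ matrix $W$ has a principal submatrix of size at least $\lfloor\operatorname{tr}W/(4\|W\|)\rfloor$ whose eigenvalues are all at least $\operatorname{tr}W/(4N)$.

Put $\Phi=\tilde\phi/s$. For points $z_l\in Y_l$, let $K$ be the Gram matrix of the vectors $\Phi(z_l)$. Since $\Phi$ is bounded, we can choose the points so that $\det(\mathrm{Id}+K)$ is at least half its supremum.

Let $V_l$ be the operator with columns $\Phi(z_i)$, $i\ne l$, and put
$$q_l(x)=\langle\Phi(x),(\mathrm{Id}+V_lV_l^*)^{-1}\Phi(x)\rangle .$$
The Schur complement formula gives
$$\det(\mathrm{Id}+K)=\det(\mathrm{Id}+V_l^*V_l)\,(1+q_l(z_l)).$$
The same identity holds when $z_l$ is replaced by any $x\in Y_l$. Therefore
$$1+q_l(x)\le2(1+q_l(z_l))\quad(x\in Y_l),\qquad \big((\mathrm{Id}+K)^{-1}\big)_{ll}=\frac1{1+q_l(z_l)} .$$

Suppose $q_l(z_l)\le1$ for some $l$. Put $e=(\mathrm{Id}+V_lV_l^*)^{-1}\Phi$ and $g=V_l^*e$. Then $\Phi=V_lg+e$, and $\|g\|_2^2+\|e\|^2=q_l\le3$ on $Y_l$. This is (b).

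Otherwise, $W=\mathrm{Id}-(\mathrm{Id}+K)^{-1}$ has trace at least $N/2$. It also satisfies $0\preceq W\preceq\mathrm{Id}$ and $W\preceq K$. By restricted invertibility, $K$ has a principal submatrix of size $\lfloor N/8\rfloor$ with all eigenvalues at least $1/8$. This gives (a). ∎

## C. Proofs of Lemmas 6 and 7

**Proof of Lemma 6.** Relabel the points indexed by $I$ as $z_0,\dots,z_{M+1}$, and let
$$G=\delta_{z_0},\qquad H=\frac12\delta_{z_{M+1}}+\frac1{2M}\sum_{i=1}^M\delta_{z_i},\qquad\kappa^*=\frac12 .$$
This is an instance, because $z_0$ and $z_{M+1}$ lie in different isolated blocks.

*The value.* For $1\le i\le M$ let $U_i=u_2(\{z_i\})$. Then $nU_i=2X_i-X_i'$, where $X_i\sim\mathrm{Bin}(n,\frac1{4M})$ and $X_i'\sim\mathrm{Bin}(n,\frac1{2M})$ are independent. As $M_0\le M\le n$,
$$\mathbf EU_i=0,\qquad \mathbf EU_i^2\ge\frac1{Mn},\qquad \mathbf EU_i^4\le\frac C{(Mn)^2}.$$
Write $x^-=\max(-x,0)$. Hölder's inequality gives
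$$\mathbf EU_i^-=\tfrac12\mathbf E|U_i|\ge\frac{(\mathbf EU_i^2)^{3/2}}{2(\mathbf EU_i^4)^{1/2}}\ge\frac{c'}{\sqrt{Mn}}$$
for an absolute constant $c'>0$.

Changing one observation changes $\sum_iU_i^-$ by at most $4/n$. By the Efron–Stein inequality, this sum has variance at most $C/n$. For $M_0$ large, Chebyshev's inequality gives $\sum_iU_i^-\ge\frac{c'}2\sqrt{M/n}$ with probability at least $3/4$.

We have $\|u_{\lambda_0}-u_2\|_1\le2(2-\lambda_0)$. So if $c_1\le c'/8$, then on this event
$$\sum_{i=1}^Mu_{\lambda_0}(\{z_i\})^-\ge\frac{c'}4\sqrt{M/n}.$$
Let $v$ be any distribution on the sample. By Cauchy–Schwarz, $\|u_{\lambda_0}-v\|_2\ge c'/(4\sqrt n)$. The measure $u_{\lambda_0}-v$ has total mass zero, so its images under $\phi$ and $\tilde\phi$ have equal norms. By (a),
$$\hat d(\lambda_0)\ge\frac{c's}{12\sqrt n}.$$

*The slope.* All atoms of $F$ and $H$ have mass at least $1/(4M)$. By Chernoff's bound, with probability at least $3/4$, all empirical masses are within a factor $1\pm\eta$ of the true ones, where $\eta=C\sqrt{M\log n/n}$. For $c_0$ small, $\eta\le1/8$. Since $F\ge H/2$, we then have $\hat F\ge(\frac12-\eta)\hat H$.

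At $\lambda=2-4\eta$ we have $1-1/\lambda\le\frac12-\eta$. So $u_\lambda\ge0$ and $\hat d(\lambda)=0$. On both events, monotonicity gives $\lambda<\lambda_0$, and convexity gives
$$\inf\partial\hat d(\lambda_0)\ge\frac{\hat d(\lambda_0)}{4\eta}\ge\frac{cs}{\sqrt{M\log n}} .$$
Taking $c_1$ small enough completes the proof. ∎

**Proof of Lemma 7.** Write $Y=Y_l$ and $\epsilon=\rho/4\le1/4$. Sums over $i$ omit $i=l$.

*Step 1: an approximate decomposition.* The feature map $\psi=(g,e)/\sqrt3$ defines a kernel on $Y$. The block has modulus greater than $2\epsilon$. So there is a pair $(G_0,H_0)$ on $Y$, pure for some $(A,B)\in\mathcal A_l$, that this kernel does not separate with $\beta+n^{-1/2}\le2\epsilon\alpha$.

We claim that some distribution $P$ on $Y$ satisfies
$$\|\psi(\sigma)\|\le n^{-1/2},\qquad\text{where }\sigma=G_0-\epsilon H_0-(1-\epsilon)P .\tag{2}$$
If not, $\psi(G_0)$ is at distance at least $n^{-1/2}$ from the convex set of all vectors $\epsilon\psi(H_0)+(1-\epsilon)\psi(P)$. A separating hyperplane then gives a function $h$, of norm at most $1$ in the RKHS of $\psi$, with
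$$\epsilon h(H_0)+(1-\epsilon)\inf_Yh-h(G_0)\ge n^{-1/2}.$$
Put $\beta=h(G_0)-\inf_Yh$ and $\alpha=h(H_0)-h(G_0)$. The inequality reads $\epsilon\alpha\ge(1-\epsilon)\beta+n^{-1/2}$. So $h$ is a witness with $\beta+n^{-1/2}\le2\epsilon\alpha$, which is a contradiction.

*Step 2: the instance.* Let $v_i=\int g_i^2\,d(G_0+H_0+P)$, so that $\sum_iv_i\le9$. For a large absolute constant $C_0$, put
$$m_i=|g_i(\sigma)|+C_0\Big(\sqrt{\frac{v_i\log n}n}+\frac{\log n}n\Big).$$
By (2) and Cauchy–Schwarz, for $c_0$ small,
$$\sum_im_i\le\sqrt{\frac{3N}n}+C_0\Big(3\sqrt{\frac{N\log n}n}+\frac{N\log n}n\Big)\le1 .$$
Choose a distribution $Q$ on $\{z_i:i\ne l\}$ with $Q(\{z_i\})\ge m_i$, and let
$$F=G=\tfrac12(G_0+Q),\qquad H=\tfrac12(H_0+P),\qquad\kappa^*=0 .$$
This is an instance, because $B$ contains the support of $Q$.

*Step 3: the sample.* Generate each observation by first choosing its component with a fair coin. Let $\hat G_0,\hat H_0,\hat P$ be the empirical distributions of the draws from $G_0,H_0,P$, and put
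$$\hat\sigma=\hat G_0-\epsilon\hat H_0-(1-\epsilon)\hat P.$$

With probability $1-o(1)$, each of these components receives at least $n/3$ draws. Since $m_i\ge C_0\log n/n$, Chernoff's bound also gives $\hat F(\{z_i\})\ge m_i/4$ for all $i$, with probability $1-o(1)$. The points $z_i$ lie outside $Y$, so on these events
$$\hat F\ge\tfrac14\Big(\hat G_0+\sum_im_i\delta_{z_i}\Big),\qquad\hat H\le\hat H_0+\hat P .\tag{3}$$

Condition on coins that give each component at least $n/3$ draws. As $|g_i|\le\sqrt3$, Bernstein's inequality and a union bound give, with probability $1-o(1)$,
$$|g_i(\hat\sigma)|\le m_i\quad\text{for all }i.\tag{4}$$
Also $\mathbf E\|\psi(\hat\sigma)-\psi(\sigma)\|^2\le6/n$. By (2) and Markov's inequality, with probability at least $19/25$,
$$\|\psi(\hat\sigma)\|\le6/\sqrt n.\tag{5}$$
The $o(1)$ terms depend only on $n$. So (3)–(5) hold together with probability at least $1/2$.

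*Step 4: a feasible point.* Let $\Delta=\hat\sigma-\sum_ig_i(\hat\sigma)\delta_{z_i}$. By (b), $\tilde\phi(\Delta)=s\,e(\hat\sigma)$. By (5), both $\|\phi(\Delta)\|$ and $|\Delta(\mathcal X)|$ are therefore at most $11s/\sqrt n$.

For $t\in[0,\rho/16]$, put $\zeta=t/\epsilon\le1/4$ and $v=u_{1+t}-\zeta\Delta$. Then
$$v=\Big[(1+t)\hat F-\zeta\hat G_0+\zeta\sum_ig_i(\hat\sigma)\delta_{z_i}\Big]+\Big[t\hat H_0+\zeta(1-\epsilon)\hat P-t\hat H\Big].$$
Both brackets are nonnegative measures on the sample, by (3), (4) and $\zeta(1-\epsilon)\ge t$. The mass of $v$ is $1-\zeta\Delta(\mathcal X)$. This is positive, because $|\Delta(\mathcal X)|\le\sum_im_i\le1$.

Let $\bar v=v/v(\mathcal X)$. Since $\|\phi(\bar v)\|\le1$, we have $\|\phi(v-\bar v)\|\le\zeta|\Delta(\mathcal X)|$. Therefore
$$\hat d(1+t)\le\zeta\big(\|\phi(\Delta)\|+|\Delta(\mathcal X)|\big)\le\frac{22\zeta s}{\sqrt n}=\frac{88st}{\rho\sqrt n}.\qquad∎$$

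## D. Proofs of Theorem 8 and Corollary 9

**Proof of Theorem 8.** Fix a kernel. In each part we apply Lemma 5 to $8(M+2)\le n$ of the blocks. The conclusions about the estimates hold with probability at least $1/2$, on the instance from Lemma 6 or Lemma 7.

*Value thresholding.* Given $\tau$, take $M=\lfloor c_0n/\log n\rfloor$ and $s=\tau\sqrt n/c_1$.

In case (a), $\hat d(\lambda_0)\ge\tau$. Hence $\lambda^*-\hat\lambda^V_\tau\ge c_1\sqrt{M/n}\ge c/\sqrt{\log n}$.

In case (b), $\hat d(1+c_1\rho/100)\le0.88\tau$. Hence $\hat\lambda^V_\tau-\lambda^*\ge c_1\rho/100$.

*Gradient thresholding.* Fix $c_2\in(0,c_0]$ with $176\sqrt{c_2}<c_1$, and let $M=\lfloor c_2\rho^2n/\log n\rfloor$. Suppose first that $M\ge M_0$. Given $\nu$, take $s=\nu\sqrt{M\log n}/c_1$.

In case (a), $\hat\lambda_\nu^G\le\lambda_0$. Hence $\lambda^*-\hat\lambda^G_\nu\ge c\rho/\sqrt{\log n}$.

In case (b), every subgradient at a point $\lambda\le1+\rho/32$ is at most
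$$\frac{\hat d(1+\rho/16)}{\rho/32}\le\frac{176s}{\rho\sqrt n}\le\frac{176\sqrt{c_2}}{c_1}\,\nu<\nu .$$
Hence $\hat\lambda^G_\nu-\lambda^*\ge\rho/32$.

If $M<M_0$, then $\rho/\sqrt{\log n}\le C/\sqrt n$. It then suffices to show that every estimator has error at least $c/\sqrt n$. Take any $(A,B)\in\mathcal A$, let $G$ and $H$ be point masses in $B$ and $A$, and let $\kappa^*$ be $1/2$ or $1/2-1/(10\sqrt n)$. By Pinsker's inequality, the two laws of the data are at total variation distance less than $1/2$. Their values of $\lambda^*$ differ by at least $1/(10\sqrt n)$, so the error is at least $1/(20\sqrt n)$. ∎

**Proof of Corollary 9.** The $n$ copies of $\mathcal X$ are isolated blocks of modulus $\rho$. Theorem 8 gives the lower bounds.

For the upper bounds, given a kernel $k$ on $\mathcal X$, consider the kernel
$$k'((x,l),(y,l'))=\mathbf 1\{l=l'\}\,(k(x,y)+1)/2.$$
Let $(G,H)$ be a pure pair whose anchor $A$ lies in copy $l$. Let $G_1$ be $G$ conditioned on that copy, or any distribution on $B$ if that copy has $G$-mass zero.

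Suppose $h$ is a witness for $k,G_1,H$ with parameters $(\alpha,\beta)$. Define $h'$ to be $(h-\inf h)/2$ on copy $l$ and zero elsewhere. Since $|\inf h|\le1$, it has norm at most $1$ for $k'$. It is a witness for $(G,H)$ with parameters $(\alpha/2,\beta/2)$. So $\rho_n(\mathcal A^{(n)})\le2\rho$, and Proposition 3 applies. ∎

## E. Proof of Lemma 10

*The kernel.* Put $t=\langle x,y\rangle$ and $\gamma=\sqrt{2\log n}$. Substituting $v=z^2$ and using partial fractions verifies the integral representation in
$$k_n(x,y)=\frac1{1+\gamma\sqrt{1-t}}=\frac1\pi\int_0^\infty\frac{\gamma\sqrt v}{1+\gamma^2v}\,\frac{dv}{1+v-t}=\sum_{j\ge0}a_jt^j .$$
The coefficients are
$$a_j=\frac1\pi\int_0^\infty\frac{\gamma\sqrt v}{1+\gamma^2v}\,(1+v)^{-j-1}\,dv .$$
They are positive and sum to $1$. Restricting the integral to $v\le1/(j+1+\gamma^2)$ gives
$$a_j\ge c\gamma(j+1+\gamma^2)^{-3/2}\ge cL(j+L)^{-2}.$$

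Thus $k_n$ is a kernel with feature map $(\sqrt{a_j}\,x^{\otimes j})_{j\ge0}$. Let $f(t)=\sum_jf_jt^j$ have real coefficients, and let $w$ be a unit vector. Pairing the feature map with $(f_jw^{\otimes j}/\sqrt{a_j})_j$ and using Parseval's identity, we get
$$\|f(\langle w,\cdot\rangle)\|_{\mathcal H}^2\le\sum_j\frac{f_j^2}{a_j}\le C\Big(L\sup_{|t|<1}|f|^2+\frac1L\sup_{|t|<1}|f'|^2\Big),\tag{6}$$
where the suprema are over the complex unit disc.

*The witness.* The cosine maps the strip $|\operatorname{Re}\zeta|<\pi/2$ onto the right half-plane, and identifies only $\zeta$ with $-\zeta$. So $T(\cos\zeta)=\cosh(L\zeta)$ defines an analytic function $T$ on that half-plane, with $|T|\le e^{\pi L/2}$.

Its derivative is $T'(\cos\zeta)=-L\sinh(L\zeta)/\sin\zeta$. This quotient is analytic on the closed strip and tends to zero at infinity. On the boundary of the strip, $|\sin\zeta|\ge1$. The maximum principle gives $|T'|\le Le^{\pi L/2}$.

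The map $\omega$ sends the unit disc to the right half-plane, and $\omega'(t)=-2/(1+t)^2$. Define
$$f(t)=(1+t)^2\,T\big(\omega(t)/\omega(a)\big),\qquad f(-1)=0 .$$
On the disc, $|f|\le4e^{\pi L/2}$ and $|f'|\le CLe^{\pi L/2}$. In particular, the Taylor series of $f$ converges absolutely on $[-1,1]$. By (6), the norm of $f(\langle w,\cdot\rangle)$ is at most
$$\Gamma=C\sqrt{Le^{\pi L}}=C\sqrt n.$$

On $[1,\infty)$ we have $T(z)=\cos(L\operatorname{arcosh}z)$. On $[0,1]$, $T$ is positive and decreasing, and $T(\omega(b)/\omega(a))=\cosh(\pi\theta L)$. Hence
$$|f|\le4\text{ on }[-1,a],\qquad f\ge0\text{ on }[a,1],\qquad f\ge\tfrac12e^{\pi\theta L}\text{ on }[b,1].$$
So $f(\langle w,\cdot\rangle)/\Gamma$ is a witness for every pair that is pure for $(A_w,B_w)$, with
$$\beta=8/\Gamma,\qquad\alpha=\big(\tfrac12e^{\pi\theta L}-12\big)/\Gamma.$$
This gives $(\beta+n^{-1/2})/\alpha\le Ce^{-\pi\theta L}$. ∎

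## F. Proof of Lemma 11

*A contour integral.* On the strip $0\le\operatorname{Im}u\le\pi/2$, put
$$z(u)=\omega(a)\cosh u,\qquad t(u)=\frac{1-z(u)}{1+z(u)} .$$
There $\operatorname{Re}z\ge0$, so $|t|\le1$. Also $t(\mathbb R)\subseteq[-1,a]$ and $t(i\pi\theta)=b$. On the upper edge,
$$t(x+i\pi/2)=e^{-i\vartheta(x)},\qquad\vartheta(x)=2\arctan y,\qquad y=\omega(a)\sinh x .$$
The derivative $\vartheta'$ is bounded. With $q=1-2\omega(a)^2$, direct differentiation gives
$$\vartheta''(x)=\frac{2y(q-y^2)}{(1+y^2)^2}.$$

Let $q_+=\max(q,0)$ and
$$W(u)=\frac{z(u)\,(z(u)^2+q_+)}{(1+z(u))^4\,(u-i\pi\theta)} .$$
The numerator is chosen to vanish where $\vartheta''$ does, a standard way to damp an oscillatory integral. The function $W$ decays exponentially as $|\operatorname{Re}u|\to\infty$. Its only pole in the strip is $i\pi\theta$, with residue $m_0\ge\omega(b)^3/(1+\omega(b))^4$.

The residue theorem, applied to $t(u)^je^{iLu}W(u)$, gives
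$$2\pi i\,m_0\,b^je^{-\pi\theta L}=\int_{\mathbb R}t(x)^je^{iLx}W(x)\,dx-e^{-\pi L/2}I_j,$$
where
$$I_j=\int_{\mathbb R}e^{i(Lx-j\vartheta(x))}W_1(x)\,dx,\qquad W_1(x)=W(x+i\pi/2).$$

Let $\mu$ be the image under $x\mapsto t(x)$ of the measure
$$\operatorname{Re}\Big(\frac{e^{\pi\theta L}e^{iLx}W(x)}{2\pi i\,m_0}\Big)dx .$$
Then $\|\mu\|_{TV}\le Ce^{\pi\theta L}$, and
$$\Big|b^j-\int t^j\,d\mu\Big|\le Ce^{\pi\theta L}e^{-\pi L/2}|I_j|.$$
As $Le^{\pi L}=n$, it remains to prove that $|I_j|\le C/\sqrt L$ for all $j$.

*The oscillatory integral.* Since $|q_+-y^2|\le|q-y^2|$ and $\theta<1/2$, we have $|W_1|\le C|\vartheta''|$. Also $\sup|W_1|+\int|W_1'|\le C$.

The function $\vartheta''$ has at most three zeros. So $\mathbb R$ splits into at most four intervals on which $\vartheta'$ is monotone. Fix one of them, and let $J$ be its subinterval on which $|L-j\vartheta'|\le\sqrt L$.

If $J$ is nonempty, then $j\ge cL$, because $\vartheta'$ is bounded. Hence
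$$\int_J|W_1|\le C\int_J|\vartheta''|\le\frac{C\sqrt L}j\le\frac C{\sqrt L}.$$

On the at most two remaining subintervals, we use van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2). It states that if $\Psi'$ is monotone and $|\Psi'|\ge\Lambda$ on an interval, then on that interval
$$\Big|\int e^{i\Psi}W_1\Big|\le\frac C\Lambda\Big(\sup|W_1|+\int|W_1'|\Big).$$
Taking $\Psi(x)=Lx-j\vartheta(x)$ and $\Lambda=\sqrt L$ bounds these parts by $C/\sqrt L$ as well.

All the constants stay bounded when $\omega(a)$, $\omega(b)$, $\theta$ and $\frac12-\theta$ are bounded away from zero. This gives the stated uniformity. ∎

## G. Proof of Lemma 12

*The blocks.* Let $D=\lfloor a^2p/100\rfloor$. Let $U_1,\dots,U_n:\mathbb R^D\to\mathbb R^p$ be independent, uniformly random linear isometries. For unit vectors $x,y$ and $l\ne l'$, the standard bound on the measure of a cap gives
$$\Pr\big(\langle U_lx,U_{l'}y\rangle>a/2\big)\le e^{-a^2p/8}.$$
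The sphere of $\mathbb R^D$ has a $1/4$-net of size at most $9^D$. The norm of a bilinear form is at most twice its maximum over pairs from this net. So the probability that some $\|U_l^\top U_{l'}\|$ exceeds $a$ is at most $n^2\,81^De^{-a^2p/8}$. This is less than $1$ when $p\ge25a^{-2}\log n$.

Fix isometries for which no such norm exceeds $a$. Let $Y_l=U_l(\{\pm D^{-1/2}\}^D)$ and $\mathcal A_l=\{(A_w,B_w):w\in Y_l\}$. These are isolated blocks. It remains to bound the modulus of one of them, which we identify with the cube $Y=\{\pm D^{-1/2}\}^D$.

*The pure pairs.* Put $\eta=\sqrt{2\log n/D}$, $a'=a-\eta$ and $b'=b+\eta$. For $p\ge C\log n$ with $C$ large, $(a',b')$ stays in a fixed compact neighbourhood of $(a,b)$ inside $\{0<a<b<1\}$. Therefore
$$\Lambda:=e^{\pi\theta(a',b')L}\le e^{\pi\theta L}n^{C\eta}.$$
Let $\mu$ be the measure of Lemma 11 for $(a',b')$. The case $j=0$ shows that $\mu\ne0$ for large $n$.

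For $w\in Y$ and $t\in[-1,1]$, let $P_{w,t}$ be the law of $w$ after each coordinate's sign is flipped independently with probability $(1-t)/2$. By Hoeffding's inequality,
$$P_{w,b'}(A_w)\ge1-\frac1n,\qquad P_{w,t}(B_w)\ge1-\frac1n\quad(t\le a').\tag{7}$$
Define the pure pair
$$H_w=P_{w,b'}(\cdot\mid A_w),\qquad G_w=\frac1{\|\mu\|_{TV}}\int P_{w,t}(\cdot\mid B_w)\,d|\mu|(t),$$
and the signed measure $\xi_w=P_{w,b'}-\int P_{w,t}\,d\mu(t)$.

*Averaging over the centre.* Let $k$ be any kernel on $Y$. Expand its augmented feature map in the Walsh characters $e_S$, $S\subseteq\{1,\dots,D\}$:
$$\tilde\phi=\sum_S\phi_Se_S,\qquad \sum_S\|\phi_S\|^2\le2.$$
Since $e_S(P_{w,t})=t^{|S|}e_S(w)$, Parseval's identity and Lemma 11 give, for uniform $w\in Y$,
$$\mathbf E_w\|\tilde\phi(\xi_w)\|^2=\sum_S\|\phi_S\|^2\Big(b'^{\,|S|}-\int t^{|S|}d\mu\Big)^2\le\frac{C\Lambda^2}n .$$
Fix $w$ with $\|\tilde\phi(\xi_w)\|\le C\Lambda/\sqrt n$.

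Let $h$ be any witness for $(G_w,H_w)$, with parameters $(\alpha,\beta)$, and put $f=h-\min_Yh$. Then $0\le f\le2$, $f(G_w)\le\beta$ and $f(H_w)\ge\alpha$. Moreover, $f$ is the inner product of $\tilde\phi$ with a vector of norm at most $\sqrt2$. Using (7) twice,
$$\alpha\le\frac2n+f(\xi_w)+\int f(P_{w,t})\,d|\mu|(t)\le\frac2n+\frac{C\Lambda}{\sqrt n}+\|\mu\|_{TV}\Big(\beta+\frac2n\Big)\le C\Lambda\big(\beta+n^{-1/2}\big).$$
So the modulus is at least $c/\Lambda\ge ce^{-\pi\theta L}n^{-C\eta}$. Since $\eta\le C\sqrt{\log n/p}$, this is the claimed bound. ∎

## H. Proof of Proposition 14

Let $\hat F$ and $\hat H$ refer to the first halves of the samples, and put
$$\eta=\sup_w|\chi_w(\hat F-F)|+\sup_w|\chi_w(\hat H-H)| .$$
Each $\chi_w$ is a fixed $(b-a)^{-1}$-Lipschitz function of $\langle x,w\rangle$. Symmetrization and the contraction principle give $\mathbf E\eta\le C/\sqrt n$, in every dimension. So with probability at least $7/8$, we have $\eta\le C/\sqrt n\le1/100$. Assume this event.

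The true centre $w$ satisfies $\chi_w(F)=\kappa^*\chi_w(H)$ and $\chi_w(H)\ge1/2$. It is therefore feasible, and its empirical ratio is at most $\kappa^*+4\eta$. Hence $\chi=\chi_{\hat w}$ satisfies
$$(1-\kappa^*)\chi(G)=\chi(F)-\kappa^*\chi(H)\le5\eta,\qquad\chi(H)\ge\tfrac14-\eta .$$
Also $\inf\chi=0$, and $\chi$ has norm $1$ for the kernel $\chi(x)\chi(y)$. So it is a witness with tolerance $10\eta$ and margin $1/8$.

The second halves are independent of this kernel. The results of RST behind (1), with $\delta=1/32$, give with probability at least $7/8$
$$\hat d(\lambda^*)\le\frac{C'}{\sqrt n},\qquad\hat d(\lambda^*+t)\ge\frac t{16}-10\eta-\frac{C'}{\sqrt n}\quad(0<t\le1),$$
for an absolute constant $C'$. The threshold $\tau=2C'/\sqrt n$ then yields error $O(n^{-1/2})$.

The lower bound is the two-point argument at the end of the proof of Theorem 8. ∎
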